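# Non-perturbative correction to the replica free entropy of matrix-valued geometric Brownian motion with isotropic or dominant longitudinal noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric Brownian motion (GBM) driven by the three Pauli matrices is a basic non-commutative stochastic differential equation. Okuyama and Ohzeki obtained a replica formula for its free entropy at time $\beta$, which agrees with short-time simulations. We determine the accuracy of this formula when the longitudinal noise strength $q_z$ is at least the transverse strength $q>0$. For every longitudinal field and every $\beta>0$, we prove that the formula is a strict lower bound. As $\beta\to0$, its error is $\exp[-(\mathcal S+o(1))/\beta]$, where $\mathcal S$ is the least action of a noise history that makes the trace vanish. For isotropic noise and zero field, we obtain the true free entropy at all times: it is the replica formula plus one explicit theta-function integral. This correction is asymptotic to $16(2\pi q\beta)^{-1/2}e^{-3\pi^2/(8q\beta)}$ at short times and equals $q\beta-1+o(1)$ at long times.

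## I. INTRODUCTION

Linear stochastic differential equations with multiplicative noise describe growth in a random environment. The scalar equation, geometric Brownian motion (GBM), is solved by exponentiating the noise. When the coefficients are non-commuting matrices, the solution is a time-ordered exponential. Polynomial averages still obey closed linear equations, but averages of logarithms do not.

Okuyama and Ohzeki [1] studied the GBM generated by the Pauli matrices, with transverse noise $q$, longitudinal noise $q_z$ and field $h$. Their object was the free entropy, the mean logarithm of the trace of the time evolution operator. They identified the integer moments of the trace with partition functions of the Lipkin-Meshkov-Glick model and continued these to zero replicas. They noted that the continuation is not mathematically justified, and concluded from simulations up to time $0.25$ that the result is exact.

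In this paper, we determine how far their formula holds for $q_z\ge q>0$. The trace is a complex number, and the formula misses a positive contribution from histories that reach the imaginary axis. We prove that it is therefore a strict lower bound at every positive time, although it is correct to all orders at short times. We find the exact exponential rate of the short-time error. For $q_z=q$ and $h=0$, we compute the missing term exactly, which solves the problem of Ref. [1] in that case.

The non-uniqueness of replica continuations is an old issue [2], and replicas can miss non-perturbative terms in random matrix theory [3]. Proving a one-sided replica bound by interpolation is familiar from Guerra's work [4], but here the sign comes from a local time. Exact results on matrix diffusions include Lyapunov exponents [5–7]. In particular, the long-time slope that we recover in the isotropic case is the known exponent [6]. Our exact solution uses the distribution of the solid angle of a spherical Brownian loop [8], in the form of the subelliptic heat kernel on $SU(2)$ [9]. We combine it with the fixed-point argument behind character formulas for induced representations [10]. Related orbital integrals on $SL(2,\mathbb R)$ appear in Ref. [11]. We know of no earlier evaluation of the finite-time correction.

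The paper is arranged as follows. Section II defines the model and states the results. Section III maps the trace into a reflected complex process and proves the lower bound. Section IV evaluates the correction. Section V treats the quantity that Ref. [1] derived from odd replica numbers, and Sec. VI concludes.

## II. MATRIX-VALUED GBM AND REPLICA FORMULA

We consider the Stratonovich equation
$$
dU(s)=h\sigma^zU\,ds+\sum_{a=x,y,z}\sqrt{q_a}\,\sigma^aU\circ dW_a(s),\qquad U(0)=1, \tag{1}
$$
with independent standard Brownian motions $W_a$, real $h$, and $q_x=q_y=q$. The solution lies in $SL(2,\mathbb C)$, and its norm has moments of all orders. The free entropy is
$$
F(\beta)=\mathbb E\log|\mathrm{Tr}\,U(\beta)|.
$$
For any branch of the logarithm, this is the real part of the quantity in Ref. [1].

We write $t=q\beta$ and $g_\tau(x)=e^{-x^2/2\tau}/\sqrt{2\pi\tau}$, and Log denotes the principal logarithm. For $q_z\ge q$, the replica formula [1, Sec. IV A] is
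$$
F_{\rm rep}(\beta)=\mathbb E\,\frac{(e^{A_1-A_2}-1)\log(1+e^{A_2-A_1})+(e^{A_1}-e^{-A_2})\log(1+e^{A_2+A_1})}{2(e^{A_1}-1)}. \tag{2}
$$
Here $A_1=2b$ and $A_2=2\xi$, with independent Gaussian variables $b\sim\mathcal N(\beta h,\beta(q_z-q))$ and $\xi\sim\mathcal N(t,t)$. The value at $b=0$ is defined by continuity. We study the error
$$
\Delta(\beta)=F(\beta)-F_{\rm rep}(\beta).
$$

**Theorem 1.** If $q_z\ge q>0$, then $\Delta(\beta)>0$ for every real $h$ and every $\beta>0$.

For the exact solution, we introduce
$$
\vartheta(w)=2\sinh\frac w2\prod_{n\ge1}\frac{(1-e^{w-2nt})(1-e^{-w-2nt})}{(1-e^{-2nt})^2},\qquad
m(r)=e^{r}\,\mathrm{erf}\frac{r+t}{\sqrt{2t}}+e^{-r}\,\mathrm{erf}\frac{r-t}{\sqrt{2t}}. \tag{3}
$$
The function $\vartheta$ is the odd Jacobi theta function, normalized by $\vartheta'(0)=1$. Its zeros are simple and form the lattice $2t\mathbb Z+2\pi i\mathbb Z$.

**Theorem 2.** If $q_z=q>0$ and $h=0$, then for every $\beta>0$,
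$$
F(\beta)=F_{\rm rep}(\beta)-\int_0^t m(r)\,\mathrm{Im}\frac1{\vartheta(r+i\pi/2)^2}\,dr. \tag{4}
$$
Moreover,
$$
\Delta=\frac{16}{\sqrt{2\pi t}}\,e^{-3\pi^2/(8t)}\,(1+O(t))\quad(t\to0),\qquad \Delta=t-1+O(e^{-t/2})\quad(t\to\infty). \tag{5}
$$

For $\mathbf u\in L^2([0,1];\mathbb R^3)$, let $U^{\mathbf u}$ solve $\dot U=(\mathbf u\cdot\boldsymbol\sigma)U$ with $U(0)=1$. Define
$$
I(\mathbf u)=\frac12\int_0^1\sum_a\frac{u_a^2}{q_a}\,dr,\qquad \mathcal S=\inf\{I(\mathbf u):\mathrm{Tr}\,U^{\mathbf u}(1)=0\}. \tag{6}
$$
The real one-parameter groups $e^{\alpha\sigma^a}$ generate $SL(2,\mathbb C)$. Hence every element is reached by some $\mathbf u$, and $\mathcal S<\infty$.

**Theorem 3.** If $q_z\ge q>0$, then for every real $h$,
$$
\lim_{\beta\to0}\beta\log\Delta(\beta)=-\mathcal S,\qquad \frac{3\pi^2}{8q_z}\le\mathcal S\le\frac{3\pi^2}{8q}. \tag{7}
$$

Equation (2) was tested in Ref. [1] at $q_z=1/2$ and $\beta\le1/4$. There $e^{-\mathcal S/\beta}<10^{-12}$, which is consistent with the agreement observed.

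## III. MAPPING INTO A REFLECTED COMPLEX PROCESS

### A. Heat equation for the replica formula

For $0\le\varepsilon\le1$, let $G^\varepsilon(w)=\sinh w\,\mathrm{Log}(2\cosh w+\varepsilon)$, and define
$$
G^\varepsilon_\tau(w)=\int_{\mathbb R}g_\tau(x-w)G^\varepsilon(x)\,dx,\qquad \phi^\varepsilon_\tau(2\cosh w)=e^{-\tau/2}\,\frac{G^\varepsilon_\tau(w)}{\sinh w}. \tag{8}
$$
We omit the superscript when $\varepsilon=0$. For $\tau>0$, the function $G_\tau^\varepsilon$ is entire and odd. Shifting the contour gives
$$
G^\varepsilon_\tau(r+iy)=\int g_\tau(x-r)G^\varepsilon(x+iy)\,dx,\qquad |y|\le\pi/2. \tag{9}
$$
For $\varepsilon=0$, the boundary case follows by dominated convergence, since the singularities are logarithmic.

The map $z=2\cosh w$ sends the strip $|\mathrm{Im}\,w|\le\pi/2$ onto the half-plane $\mathrm{Re}\,z\ge0$ and identifies only $w$ with $-w$. Thus $\phi_\tau^\varepsilon$ is holomorphic on this half-plane. The heat equation for $G^\varepsilon_\tau$ becomes
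$$
\partial_\tau\phi^\varepsilon=\tfrac12(z^2-4)\,\partial_z^2\phi^\varepsilon+\tfrac32z\,\partial_z\phi^\varepsilon,\qquad\phi^\varepsilon_0(z)=\mathrm{Log}(z+\varepsilon). \tag{10}
$$
For $\varepsilon>0$, the function $G^\varepsilon$ is holomorphic and $O((1+|w|)e^{|\mathrm{Re}\,w|})$ in a slightly wider strip. Therefore $\phi^\varepsilon$ is smooth up to $\tau=0$. By Cauchy's estimate, $\partial_z\phi^\varepsilon$ is bounded on the half-plane for bounded $\tau$.

The fraction in Eq. (2) equals
$$
\frac{e^{-\xi}}{2\sinh b}\Big[\sinh(b-\xi)\log(1+e^{2(\xi-b)})+\sinh(b+\xi)\log(1+e^{2(\xi+b)})\Big]. \tag{11}
$$
We average over $\xi$ using $e^{-\xi}g_t(\xi-t)=e^{-t/2}g_t(\xi)$ and $\log(1+e^{2v})=v+\log(2\cosh v)$. The contribution of the terms $v$ is odd in $\xi$ and vanishes. This leaves
$$
F_{\rm rep}=\mathbb E\,\phi_t(2\cosh b). \tag{12}
$$
For real $b$, the value $\phi^\varepsilon_t(2\cosh b)$ is the average of $\log(2\cosh x+\varepsilon)$ against the probability density
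$$
e^{-t/2}\,\frac{\sinh x}{\sinh b}\,[g_t(x-b)-g_t(x+b)],\qquad x>0. \tag{13}
$$
Consequently,
$$
F_{\rm rep}\le\mathbb E\,\phi_t^\varepsilon(2\cosh b)\le F_{\rm rep}+\varepsilon/2. \tag{14}
$$

Next, we examine the imaginary axis. Equation (9) gives
$$
\phi^\varepsilon_\tau(2i\sinh x)=\int P_\tau(x,x')\,\mathrm{Log}(\varepsilon+2i\sinh x')\,dx', \tag{15}
$$
where
$$
P_\tau(x,x')=e^{-\tau/2}g_\tau(x'-x)\frac{\cosh x'}{\cosh x}=\sum_\pm p_\pm(x)\,g_\tau(x'-x\mp\tau),\qquad p_\pm(x)=\frac{e^{\pm x}}{2\cosh x}.
$$
This is a probability density in $x'$. For $\varepsilon>0$, it follows that
$$
\mathrm{Re}\,\phi^\varepsilon_\tau(2i\sinh x)\ge\log\varepsilon. \tag{16}
$$

Let $a(x)=\arctan(2\sinh x/\varepsilon)$. The imaginary part of Eq. (15) is $\sum_\pm p_\pm(x)\,(g_\tau*a)(x\pm\tau)$. Both $p_+=1-p_-$ and $a$ are increasing, so differentiating the weights contributes a nonnegative term. Hence
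$$
\mathrm{Re}\,(\partial_z\phi^\varepsilon_\tau)(2i\sinh x)=\frac{\partial_x\,\mathrm{Im}\,\phi^\varepsilon_\tau(2i\sinh x)}{2\cosh x}\ge\frac{\int P_\tau(x,x')a'(x')\,dx'}{2\cosh x}\ge0. \tag{17}
$$
As $\varepsilon\to0$, the measure $a'(x')dx'$ converges weakly to $\pi\delta_0$. The lower bound in Eq. (17) therefore tends to
$$
\kappa_\tau(x)=\frac{\pi e^{-\tau/2}g_\tau(x)}{2\cosh^2x}>0. \tag{18}
$$

### B. Interpolation and strict lower bound

Put $\delta=q_z-q\ge0$. Using four independent Brownian motions, write $W_x=B_x$, $W_y=B_y$ and $\sqrt{q_z}\,W_z=\sqrt q\,B_z+\sqrt\delta\,B_0$. Define
$$
b(s)=hs+\sqrt\delta\,B_0(s),\qquad D(s)=e^{(b(\beta)-b(s))\sigma^z},\qquad N(s)=D(s)U(s).
$$
We use the filtration in which the whole path $B_0$ is known at time zero. Apply Itô's formula to $e^{-b(s)\sigma^z}U(s)$ and then multiply by $e^{b(\beta)\sigma^z}$. This gives the Itô equation
$$
dN=\tfrac32qN\,ds+\sqrt q\sum_{a=x,y,z}D\sigma^aD^{-1}N\,dB_a. \tag{19}
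$$
The trace $Z=\mathrm{Tr}\,N$ interpolates between $Z(0)=2\cosh b(\beta)$ and $Z(\beta)=\mathrm{Tr}\,U(\beta)$. With $c_a=\mathrm{Tr}(\sigma^aD^{-1}ND)$, it satisfies
$$
dZ=\tfrac32qZ\,ds+\sqrt q\sum_ac_a\,dB_a,\qquad\sum_ac_a^2=Z^2-4. \tag{20}
$$
The second identity says that $D^{-1}ND=\frac12(Z+\mathbf c\cdot\boldsymbol\sigma)$ has determinant one.

Write $Z=X+iY$ and reflect it into the right half-plane by setting $\tilde Z=|X|+iY$. Let $L$ be the local time of $X$ at zero. Tanaka's formula [12] gives
$$
d\tilde Z=\tfrac32q\tilde Z\,ds+\sqrt q\sum_a\tilde c_a\,dB_a+dL. \tag{21}
$$
Here $(\tilde Z,\tilde{\mathbf c})$ equals $(Z,\mathbf c)$ for $X>0$ and $(-\bar Z,-\bar{\mathbf c})$ for $X\le0$. In both cases, $\sum_a\tilde c_a^2=\tilde Z^2-4$.

For $\varepsilon>0$, let $H(s)=\mathrm{Re}\,\phi^\varepsilon_{q(\beta-s)}(\tilde Z(s))$. By Eq. (10), all $ds$ terms in Itô's formula cancel:
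$$
H(s)=H(0)+\text{martingale}+\int_0^s\mathrm{Re}\,(\partial_z\phi^\varepsilon_{q(\beta-s')})(iY(s'))\,dL(s'). \tag{22}
$$
The stochastic integral is a true martingale because $\partial_z\phi^\varepsilon$ is bounded and $\mathbb E\int_0^\beta|\mathbf c|^2ds<\infty$.

As $\varepsilon\downarrow0$, the integrable variables $H(\beta)=\log|\tilde Z(\beta)+\varepsilon|$ decrease to $\log|Z(\beta)|$. Monotone convergence, Eqs. (14) and (17), and Fatou's lemma now give
$$
\Delta(\beta)\ge\mathbb E\int_0^\beta\kappa_{q(\beta-s)}\big(\operatorname{arsinh}(Y(s)/2)\big)\,dL(s)\ge0. \tag{23}
$$
In particular, $F$ is finite.

Suppose that $\Delta(\beta)=0$. Since $\kappa>0$, we have $L(\beta)=0$ almost surely. Then $\mathbb E|X|$ and $\mathbb EX$ solve the same linear equation with the same initial value. This forces $\mathrm{Re}\,\mathrm{Tr}\,U(\beta)\ge0$ almost surely.

By the support theorem [13], however, the support of $U(\beta)$ contains every endpoint of the corresponding controlled equation. The field $h$ can be absorbed into the control, so this support is all of $SL(2,\mathbb C)$. The contradiction proves Theorem 1. ∎

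The bound is the best that follows from Eq. (20) and the initial value. Indeed, let $\rho$ be the diffusion with generator $q(\frac12\partial_\rho^2+\coth\rho\,\partial_\rho)$, started at $|b(\beta)|$. Its transition density is Eq. (13). The real process $2\cosh\rho$ satisfies Eq. (20), and its mean logarithm at time $\beta$ is exactly $F_{\rm rep}$.

Equation (20) also determines every integer moment, through
$$
\frac d{ds}\mathbb EZ^n=\frac q2\,n(n+2)\,\mathbb EZ^n-2q\,n(n-1)\,\mathbb EZ^{n-2}.
$$
Thus $\mathrm{Tr}\,U(\beta)$ and $2\cosh\rho(\beta)$ have the same replica moments and different free entropies. No rule based on these moments alone is correct for both.

## IV. CORRECTION TO FREE ENTROPY

### A. Case with $q_z=q>0$ and $h=0$

Write $\lambda=x+iy$. In Appendix A, we show that the distribution of the trace is given by
$$
\mathbb Ef(\mathrm{Tr}\,U(\beta))=\frac{e^{-2t}}\pi\int_{\mathbb R}dx\int_{-\pi}^{\pi}dy\,f(2\cosh\lambda)\,|\sinh\lambda|^2g_t(x)\,\Theta(y), \tag{24}
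$$
where
$$
\Theta(y)=\prod_{n\ge1}\frac{(1-e^{-2nt})^4}{|1-e^{iy-(2n-1)t}|^4}. \tag{25}
$$
Comparison with Eq. (3) gives
$$
e^{\mp iy}\,\Theta(y)=e^t\,\vartheta(\pm t+iy)^{-2}. \tag{26}
$$

Take $f(z)=\log|z|$. Apart from $\Theta$, the integrand in Eq. (24) is $\pi$-periodic in $y$. We can therefore integrate over $|y|<\pi/2$ with the even weight $\Theta(y)+\Theta(y+\pi)$. Since $\arg\cosh\lambda$ is odd in $y$, we may then replace $\log|2\cosh\lambda|$ by $\mathrm{Log}(2\cosh\lambda)$. By Eq. (9), the integral over $x$ is
$$
\int g_t(x)\sinh(x-iy)\,G(x+iy)\,dx=\frac{e^{t/2}}2\Big[e^{-iy}G_t(t+iy)-e^{iy}G_t(-t+iy)\Big].
$$

Set $K(w)=\vartheta(w)^{-2}-\vartheta(w+i\pi)^{-2}$. Equation (26) turns the two terms into integrals of one meromorphic function along opposite sides of a rectangle:
$$
F=\frac{e^{-t/2}}{2\pi i}\left(\int_{t-i\pi/2}^{t+i\pi/2}-\int_{-t-i\pi/2}^{-t+i\pi/2}\right)G_t(w)K(w)\,dw. \tag{27}
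$$
The only pole of $K$ in this rectangle is $w=0$, with principal part $w^{-2}$. The residue theorem yields
$$
F=e^{-t/2}G_t'(0)+\frac{e^{-t/2}}{2\pi i}\int_{-t}^t\Big[(G_tK)(r+\tfrac{i\pi}2)-(G_tK)(r-\tfrac{i\pi}2)\Big]dr. \tag{28}
$$
The first term is $\phi_t(2)=F_{\rm rep}$. Thus the replica formula is the residue, and its error is the contribution of the horizontal sides.

The function $\vartheta^{-2}$ is $2\pi i$-periodic and real on the real axis. Hence
$$
K(r\pm\tfrac{i\pi}2)=\pm2i\,\mathrm{Im}\,\vartheta(r+\tfrac{i\pi}2)^{-2}.
$$
Also, $G(x+\frac{i\pi}2)+G(x-\frac{i\pi}2)=-\pi\cosh x\operatorname{sgn}x$. Equation (9) therefore gives
$$
G_t(r+\tfrac{i\pi}2)+G_t(r-\tfrac{i\pi}2)=-\frac\pi2\,e^{t/2}\,m(r).
$$
Both $m(r)$ and $\mathrm{Im}\,\vartheta(r+i\pi/2)^{-2}$ are odd in $r$. Substitution into Eq. (28) proves Eq. (4).

For short times, we use Jacobi's imaginary transformation [14],
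$$
\vartheta(w)=\frac{2t}\pi\,e^{w^2/4t}\sin\frac{\pi w}{2t}\prod_{n\ge1}\frac{(1-e^{(i\pi w-2n\pi^2)/t})(1-e^{(-i\pi w-2n\pi^2)/t})}{(1-e^{-2n\pi^2/t})^2}.
$$
Uniformly for $0\le r\le t$, it gives
$$
\vartheta(r+\tfrac{i\pi}2)^{-2}=-\frac{\pi^2}{t^2}\exp\Big(-\frac{3\pi^2}{8t}-\frac{r^2}{2t}+\frac{i\pi r}{2t}\Big)\big(1+O(e^{-\pi^2/2t})\big).
$$
In the same range, $m(r)=4r/\sqrt{2\pi t}+O(t^{3/2})$. Since $\int_0^tr\sin(\pi r/2t)\,dr=4t^2/\pi^2$, we obtain the first relation in Eq. (5).

For long times, Eq. (3) and the bound $\mathrm{erfc}\,v\le e^{-v^2}$ for $v\ge0$ give, uniformly for $0\le r\le t$,
$$
\vartheta(r+\tfrac{i\pi}2)^{-2}=\frac{1+O(e^{-t})}{2i\sinh r-2},\qquad m(r)=2\sinh r+O(e^{-t/2}).
$$
Therefore $\Delta=\int_0^t\tanh^2r\,dr+O(e^{-t/2})=t-1+O(e^{-t/2})$. This proves Theorem 2. ∎

In this case, $F_{\rm rep}=\mathbb E[(\xi/t)\log(2\cosh\xi)]=t+1+o(1)$. Hence $F=2t+o(1)$, and the correction eventually accounts for half of the free entropy.

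### B. Case with $q_z\ge q>0$

We use the Freidlin-Wentzell theorem for Lipschitz coefficients, allowing a drift that vanishes with the noise [15]. In our setting, it states that the paths $(b(\beta r),U(\beta r))$, $0\le r\le1$, satisfy a large deviation principle in the uniform topology with speed $1/\beta$. The rate of a path is the least cost $J(\omega)=\frac12\int_0^1|\omega|^2dr$ of a control $\omega=(\omega_0,\omega_x,\omega_y,\omega_z)$ that produces it through
$$
\dot b=\sqrt\delta\,\omega_0,\qquad U=U^{\mathbf u},\qquad\mathbf u=(\sqrt q\,\omega_x,\ \sqrt q\,\omega_y,\ \sqrt q\,\omega_z+\sqrt\delta\,\omega_0).
$$
The field $h$ and the Itô drift are $O(\beta)$ after rescaling and do not appear. For fixed $\mathbf u$, the minimum of $J$ is $I(\mathbf u)$.

*Reduction to the real part.* We first show that
$$
\mathcal S=\inf\{I(\mathbf u):\mathrm{Re}\,\mathrm{Tr}\,U^{\mathbf u}(1)=0\}. \tag{29}
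$$
Suppose that the real part vanishes. Since $\mathrm{Re}\cosh(x+iy)=\cosh x\cos y$, the matrix $U^{\mathbf u}(1)$ has a purely imaginary eigenvalue. Let $\psi_0$ be its eigenvector and put $\psi(r)=U^{\mathbf u}(r)\psi_0$. The Bloch vector $\mathbf n=\psi^\dagger\boldsymbol\sigma\psi/|\psi|^2$ traces a closed loop and satisfies $(\mathbf n\cdot\boldsymbol\sigma)\psi=\psi$.

Let $\Lambda=\mathrm{diag}(1/q,1/q,1/q_z)$, and define
$$
\gamma=\frac{\mathbf n\cdot\Lambda\mathbf u}{\mathbf n\cdot\Lambda\mathbf n},\qquad\tilde{\mathbf u}=\mathbf u-\gamma\mathbf n,\qquad\tilde\psi(r)=e^{-\int_0^r\gamma}\,\psi(r).
$$
This is an orthogonal projection for the inner product defined by $\Lambda$, so $I(\tilde{\mathbf u})\le I(\mathbf u)$. Moreover, $\tilde\psi=U^{\tilde{\mathbf u}}\psi_0$, and direct differentiation gives
$$
\frac d{dr}\log|\tilde\psi|=\tilde{\mathbf u}\cdot\mathbf n,\qquad\dot{\mathbf n}=2\big(\tilde{\mathbf u}-(\tilde{\mathbf u}\cdot\mathbf n)\mathbf n\big).
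$$
Since $\mathbf n\cdot\Lambda\tilde{\mathbf u}=0$, the quantity $|\tilde\psi|^4\,\mathbf n\cdot\Lambda\mathbf n$ is conserved. The loop is closed, so $|\tilde\psi(1)|=|\psi_0|$. Thus $U^{\tilde{\mathbf u}}(1)$ has eigenvalues $\pm i$ and trace zero. This proves Eq. (29).

*Upper bound.* Let $T$ be the first zero of $X$. The local time vanishes before $T$, so Eq. (22) gives $\mathbb EH(T\wedge\beta)=\mathbb EH(0)$. Using $F\le\mathbb EH(\beta)$ and Eqs. (14) and (16), we obtain
$$
\Delta\le\frac\varepsilon2+\mathbb E\Big[\log(1+|Z(\beta)|)+\log\frac1\varepsilon\,;\ T\le\beta\Big].
$$
Choose $\varepsilon=e^{-1/\beta^2}$. Every moment of $\log(1+|Z(\beta)|)$ is bounded for $\beta\le1$. Hölder's inequality, with the exponent on the indicator tending to one, then gives
$$
\limsup_{\beta\to0}\beta\log\Delta\le\limsup_{\beta\to0}\beta\log\mathbb P(T\le\beta).
$$

The event $\{T\le\beta\}$ is the closed set of rescaled paths for which $\mathrm{Re}\,\mathrm{Tr}[e^{(b(1)-b(r))\sigma^z}U(r)]=0$ at some $r$. Given a control that realizes it, switch off $\omega_x,\omega_y,\omega_z$ after this $r$. The cost does not increase, and the new path has $\mathrm{Re}\,\mathrm{Tr}\,U(1)=0$. By Eq. (29), the cost is at least $\mathcal S$. Hence $\limsup\beta\log\Delta\le-\mathcal S$.

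*Lower bound.* We construct a nearly optimal path on which $X$ changes sign where $Z=0$. A control of length $\ell=\int|\omega|\,dr\le\sqrt{2J}$, run at constant speed on $[0,r_2]$, costs $\ell^2/2r_2$. Thus adding short legs and finishing slightly early raises the cost by an arbitrarily small amount.

Fix $\eta>0$. Take a control of cost less than $\mathcal S+\eta$ whose endpoint $U_*=\frac12\mathbf c_*\cdot\boldsymbol\sigma$ is traceless. We may assume $\mathrm{Re}\,\mathbf c_*\ne0$. Otherwise, add short legs at both ends to conjugate $U_*$ by $e^{\alpha\mathbf e\cdot\boldsymbol\sigma}$, with a real unit vector $\mathbf e\perp\mathbf c_*$. This replaces $\mathbf c_*$ by $\cosh2\alpha\,\mathbf c_*+i\sinh2\alpha\,\mathbf e\times\mathbf c_*$, whose real part is nonzero.

Now put $\mathbf e=\mathrm{Re}\,\mathbf c_*/|\mathrm{Re}\,\mathbf c_*|$. With $\omega_0=0$, continue the path along $e^{\alpha\mathbf e\cdot\boldsymbol\sigma}U_*$, letting $\alpha$ run from $0$ to a small negative value and then to a small positive value. On the last leg,
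$$
\mathrm{Re}\,\mathrm{Tr}(e^{\alpha\mathbf e\cdot\boldsymbol\sigma}U_*)=|\mathrm{Re}\,\mathbf c_*|\sinh\alpha
$$
changes sign at $U_*$. After reparametrization, this leg occupies $[r_1,r_2]$ with $r_2<1$, the control vanishes after $r_2$, and the cost is still less than $\mathcal S+\eta$.

Fix a small $\zeta>0$. On the event $\{\sup_{r_1\beta\le s\le\beta}|b(\beta)-b(s)|\le\zeta\}$, which is known at time zero, let $T_1$ be the first $s\in[r_1\beta,r_2\beta]$ with
$$
X(s)=0,\qquad\|N(s)-U_*\|\le\zeta.
$$
Set $T_1=\infty$ if the event fails or no such time exists. Every path sufficiently close to the constructed one has $T_1<\infty$, by the intermediate value theorem. Therefore
$$
\liminf_{\beta\to0}\beta\log\mathbb P(T_1<\infty)\ge-\mathcal S-\eta. \tag{30}
$$

Put $r_3=(1+r_2)/2$. Let $T_2$ be the earlier of $r_3\beta$ and the first time after $T_1$ at which $\|N-U_*\|=2\zeta$. On $[T_1,T_2]$ we have $|Z|\le4\zeta$. For small $\zeta$, we also have $|\mathrm{Re}\,\mathbf c|\ge c_0:=|\mathrm{Re}\,\mathbf c_*|/2$ there.

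Let $\mathbb E_1$ denote expectation conditional on $T_1<\infty$. Itô's formula for $X^2$ gives $\mathbb E_1X(T_2)^2\ge qc_0^2\,\mathbb E_1(T_2-T_1)$. Since $|X|\ge X^2/4\zeta$, Eq. (21) implies
$$
\mathbb E_1[L(T_2)-L(T_1)]=\mathbb E_1\Big[|X(T_2)|-\frac{3q}2\int_{T_1}^{T_2}|X|\,ds\Big]\ge q\Big(\frac{c_0^2}{4\zeta}-6\zeta\Big)\mathbb E_1(T_2-T_1).
$$
The coefficients of Eq. (19) are bounded on this interval. By Doob's inequality, $T_2=r_3\beta$ with conditional probability tending to one as $\beta\to0$. For fixed small $\zeta$, the right-hand side is therefore at least a positive constant times $\beta$.

On the same interval, $|\operatorname{arsinh}(Y/2)|\le2\zeta$ and $\beta-s\ge(1-r_3)\beta$. Equations (18), (23) and (30) yield
$$
\liminf_{\beta\to0}\beta\log\Delta\ge-\mathcal S-\eta-\frac{2\zeta^2}{q(1-r_3)}.
$$
Letting $\zeta\to0$ and then $\eta\to0$ proves the limit in Eq. (7).

Comparison with Eq. (5) shows that $\mathcal S=3\pi^2/8q$ when $q_z=q$. By Eq. (6), $\mathcal S$ is non-increasing in $q$ and $q_z$. This gives the two bounds in Eq. (7) and completes the proof of Theorem 3. ∎

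The isotropic constant has a geometric interpretation. A vanishing trace requires a loop on the Bloch sphere with Berry phase $\pm\pi/2$. A circle enclosing solid angle $\pi$ has this phase. Its length is $\sqrt3\,\pi$, and its action is $(\sqrt3\,\pi)^2/8q$.

## V. LONG-TIME BEHAVIOR OF $\mathbb E[\mathrm{Tr}\,U\,\mathrm{Log}\,\mathrm{Tr}\,U]$

Reference [1] also derived a formula for this quantity from odd replica numbers. For $q_z\ge q$, its integrand is Eq. (11) with $\sinh(b\pm\xi)$ replaced by $\sinh2(b\pm\xi)$. The calculation leading to Eq. (12) identifies it with the average of $z\log z$, where $z=2\cosh x$, against the density (13) and over $b$. It is therefore positive.

We evaluate the true expectation for $q_z=q>0$ and $h=0$, using the principal branch. By the symmetry $\lambda\to-\lambda$, Eq. (24) can be restricted to $x>0$, $|y|<\pi$, with density
$$
\frac1{2\pi}|1-e^{-2\lambda}|^2\,g_t(x-2t)\,\Theta(y).
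$$
In this half-strip, $\mathrm{Log}(2\cosh\lambda)=\lambda+\mathrm{Log}(1+e^{-2\lambda})$. Hence, uniformly,
$$
|1-e^{-2\lambda}|^2\,2\cosh\lambda\,\mathrm{Log}(2\cosh\lambda)=\lambda e^\lambda+O(1).
$$
We also have $\Theta=1+O(e^{-t})$, $\frac1{2\pi}\int_{-\pi}^\pi(x+iy)e^{iy}dy=-1$, and $\int e^xg_t(x-2t)\,dx=e^{5t/2}$. Therefore
$$
\mathbb E\big[\mathrm{Tr}\,U(\beta)\,\mathrm{Log}\,\mathrm{Tr}\,U(\beta)\big]=-e^{5t/2}+O(te^{3t/2}),\qquad t\to\infty. \tag{31}
$$
For these parameters and this branch, the odd-replica formula has the wrong sign at long times.

## VI. CONCLUSIONS

For $q_z\ge q>0$ and any field $h$, the replica formula of Ref. [1] is a strict lower bound on the free entropy. Its short-time error is smaller than every power of $\beta$, and has the exact exponential rate $\mathcal S$. For isotropic noise and zero field, Eq. (4) gives the true free entropy at all times.

We have not found a closed form for the correction when $h\ne0$ or $q_z>q$. For $q_z>q$, we know $\mathcal S$ through the variational problem (6) and the bounds (7). We have also not treated $q_z<q$, where the splitting of the noise in Sec. III is unavailable.

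## APPENDIX A: DERIVATION OF THE DISTRIBUTION OF THE TRACE

Let $q_z=q$ and $h=0$, and rescale time so that $q=1$ and $\beta=t$.

*First column.* The vector $\psi=Ue_1$ satisfies the Itô equation $d\psi=\sum_a\sigma^a\psi\,dW_a+\frac32\psi\,ds$. The four vectors $\sigma^x\psi,\sigma^y\psi,\sigma^z\psi,i\psi$ are orthogonal in $\mathbb R^4$ and have length $|\psi|$.

Write $\psi=e^\rho\hat\psi$ with $\hat\psi\in S^3$, and let $\partial_\alpha$ generate $\psi\mapsto e^{i\alpha}\psi$. Then $|\psi|^2\nabla^2_{\mathbb R^4}=\partial_\rho^2+2\partial_\rho+\nabla^2_{S^3}$, while the Hessian evaluated on $(i\psi,i\psi)$ is $\partial_\alpha^2+\partial_\rho$. The generator of $\psi$ is thus
$$
\tfrac12\partial_\rho^2+2\partial_\rho+\tfrac12(\nabla^2_{S^3}-\partial_\alpha^2).
$$
Hence $\rho(t)\sim\mathcal N(2t,t)$ is independent of $\hat\psi(t)$.

Spherical harmonics of bidegree $(j,k)$ form a space of dimension $j+k+1$. On it, the angular part of the generator has eigenvalue $-(2jk+j+k)$. It follows that $\hat\psi(t)$ has a continuous density with respect to normalized surface measure, whose value at $e^{iy}e_1$ is
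$$
\Theta(y)=\sum_{j,k\ge0}(j+k+1)\,e^{i(j-k)y}\,e^{-t(2jk+j+k)}. \tag{A1}
$$
This is the kernel of Ref. [9, Proposition 3.1] at time $t/2$.

Let $\chi$ be continuous with compact support in $\mathbb C\setminus\{0,\pm1\}$. The Lebesgue density of $\psi$ at $(e^{x+iy},0)$ is $g_t(x-2t)\Theta(y)/(2\pi^2e^{4x})$. Therefore
$$
\lim_{\varepsilon\to0}\varepsilon^{-2}\,\mathbb E\big[\chi(U_{11});\,|U_{21}|<\varepsilon\big]=\frac{e^{-2t}}{2\pi}\iint\chi(e^{x+iy})\,g_t(x)\,\Theta(y)\,dx\,dy. \tag{A2}
$$

*Eigenvalues.* The law of $U$ is invariant under conjugation by $SU(2)$. We may therefore replace $(U_{11},U_{21})$ by $(v^\dagger Uv,\det(v,Uv))$, where $v$ is an independent uniform unit vector.

The function $d(v,v')=|\det(v,v')|$ is the chordal metric on $\mathbb{CP}^1$, and a ball of radius $r\le1$ has probability $r^2$. If $U$ has distinct eigenvalues $\mu^{\pm1}$ with unit eigenvectors $v_1,v_2$, expanding $v$ in this basis gives
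$$
|\det(v,Uv)|=|\mu-\mu^{-1}|\,\frac{d(v,v_1)\,d(v,v_2)}{d(v_1,v_2)}.
$$
Conditionally on $U$, the expression on the left of Eq. (A2) thus converges to
$$
\frac{\chi(\mu)+\chi(\mu^{-1})}{|\mu-\mu^{-1}|^2}. \tag{A3}
$$
One of the two distances $d(v,v_i)$ is at least $d(v_1,v_2)/2$. The conditional expression is therefore bounded by $8\|\chi\|_\infty/|\mu-\mu^{-1}|^2$.

To exchange the limit and the expectation, discard the event $\|U\|>\varepsilon^{-1/2}$, which has probability $o(\varepsilon^2)$. On its complement, suppose that $a=v^\dagger Uv$ lies in the support of $\chi$ and that $|\det(v,Uv)|<\varepsilon$. Then $\det U=1$ gives $\mathrm{Tr}\,U=a+a^{-1}+O(\varepsilon^{1/2})$. Thus $|\mu-\mu^{-1}|^2=|(\mathrm{Tr}\,U)^2-4|$ is bounded away from zero, and bounded convergence applies. Matrices with trace $\pm2$ contribute nothing.

Taking $\chi(\mu)=\frac12|\mu-\mu^{-1}|^2f(\mu+\mu^{-1})$ proves Eq. (24) on $\mathbb C\setminus\{\pm2\}$. The total mass of its right-hand side is $\Theta_0-e^{-2t}\Theta_2$, where $\Theta_n$ are the Fourier coefficients of $\Theta$. By Eq. (A1), this equals
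$$
\sum_{k\ge0}(2k+1)e^{-2tk(k+1)}-\sum_{k\ge0}(2k+3)e^{-2t(k+1)(k+2)}=1.
$$
There is consequently no mass at $\pm2$.

*Product form.* Put $(a)=\prod_{n\ge0}(1-aQ^n)$. Kronecker's identity [16] states that, for $0<Q<|u|,|v|<1$,
$$
\sum_{j,k\ge0}Q^{jk}u^jv^k-\sum_{j,k\ge1}Q^{jk}u^{-j}v^{-k}=\frac{(Q)^2\,(uv)\,(Q/uv)}{(u)\,(Q/u)\,(v)\,(Q/v)}.
$$
Set $Q=e^{-2t}$, $u=se^{-t+iy}$ and $v=se^{-t-iy}$. After substituting $(j,k)\to(k+1,j+1)$ in the second sum, the left-hand side becomes Eq. (A1) with $j+k+1$ replaced by $s^{j+k}-s^{-j-k-2}$. Dividing by $1-s^{-2}$ and letting $s\to1$ gives Eq. (25). ∎
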